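# Nearly sharp evaluation bounds for the deterministic local minimization of degenerate analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of evaluations needed to bring the gradient norm below $\varepsilon$ is studied for nonconvex analytic functions whose Hessian may be singular or arbitrarily ill-conditioned in $d$ directions. The objective is assumed to have a bounded holomorphic extension to a ball around the initial point, a sufficiently small initial level set, and at most $d$ Hessian eigenvalues below a fixed $\mu>0$ at that point. Let $\lambda=\log(1/\varepsilon)$. For deterministic methods that use exact derivatives up to a fixed order $p\ge2$, the optimal worst-case number of evaluations is shown to be: (i) of order $\sqrt\lambda$ if $d=1$; (ii) between the orders $\lambda$ and $\lambda\log\lambda$ if $d=2$; (iii) between the orders $(\lambda/\log^2\lambda)^{d-1}$ and $\lambda^{d-1}$ if $d\ge3$. The constants depend neither on the number of variables nor on any error bound or Łojasiewicz exponent. In particular, a superlinear rate that is uniform over the class is attainable for $d=1$ and for no larger $d$, and a uniform linear rate is impossible for $d\ge3$.

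**Keywords:** Degenerate problems; singular Hessian; nonconvex problems; unconstrained minimization; analytic functions; evaluation complexity; lower bounds.

**AMS Classification:** 65K05; 90C30; 90C60.

## 1 Introduction

Near a nondegenerate minimizer, Newton's method reaches the tolerance $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations. This guarantee is lost when the Hessian is singular or nearly so. The proximal methods of Hager and Zhang [5], of Fuentes, Malick and Lemaréchal [4] and of Santos and Silva [15] address such problems. The last of these requires no convexity, and it is proved to be globally convergent, without a rate. This raises the question of what any method can guarantee on degenerate nonconvex problems.

Three lines of work bear on the question. The first obtains fast convergence from an additional growth property, such as an error bound [5, 10, 13] or fourth-order growth [3].

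The second relies on analyticity. The Łojasiewicz inequality gives rates for the proximal point method, which are sublinear for exponents above $1/2$ [1]. Power series endgames [12] and their recent variants [8] accelerate the convergence to a fixed singular solution. These results depend on the particular singularity, so they are not uniform over ill-conditioned instances.

The third line studies the worst case in fixed dimension under finite smoothness. It includes the work of Vavasis [17], Bubeck and Mikulincer [2], Hollender and Zampetakis [6], and the recent preprints [18, 19]. From dimension two on, its bounds are powers of $1/\varepsilon$.

Here we consider the worst case over analytic functions of $n$ variables with at most $d$ small or negative Hessian eigenvalues (Assumptions A1–A3 below). With $\lambda=\log(1/\varepsilon)$, the number of evaluations of the best deterministic method obeys the following bounds, up to constants independent of $n$.

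| Degenerate directions | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $\sqrt\lambda$ | $\sqrt\lambda$ |
| $d=2$ | $\lambda$ | $\lambda\log\lambda$ |
| $d\ge3$ | $(\lambda/\log^2\lambda)^{d-1}$ | $\lambda^{d-1}$ |

The optimal exponent of $\log(1/\varepsilon)$ is therefore $\max\{1/2,d-1\}$. The upper bounds are local, like the theory of Newton's method, but the admissible size of the level set does not depend on the $d$ small eigenvalues. They also deliver approximate second-order stationarity. The lower bounds hold already for first-order stationarity. We know of no earlier determination of these exponents.

Several ingredients are borrowed. Halving a domain by minimizing over a separator, and the adversary that retreats into a large connected component, go back to Llewellyn, Tovey and Trick [11]. Continuous trapping methods appear in [2, 6], and valleys hidden along grid paths in [7, 17]. The Lyapunov–Schmidt reduction, Chebyshev interpolation and Christoffel functions are classical.

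The main new step is in the lower bounds. The usual adversaries modify the function away from the points already evaluated, whereas an analytic function admits no local modification. We show that $N$ exact evaluations, however they are clustered, fix the function on only $O(N)$ cells of a grid. On the other cells it can be reshaped, up to a small error, without changing any previous answer.

Sect. 2 states the problem and eliminates the well-conditioned variables. Sect. 3 describes the algorithm, and Sect. 4 counts its evaluations. The lower bounds are proved in Sect. 5, and Sect. 6 lists what remains open. The Appendix collects the results quoted from the literature.

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and let $\Omega$ be the open unit ball of $\mathbb R^n$. We consider the problem
$$\min_{x\in\Omega} f(x)$$
with initial point $x_0=0$. Fix $1\le d\le n$, $\mu\in(0,1]$ and $r\in(0,1)$. The class $\mathcal F$ consists of the functions $f:\Omega\to\mathbb R$ that satisfy the next assumptions.

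**Assumption A1.** The function $f$ extends holomorphically to the open unit ball of $\mathbb C^n$, where $|f|\le1$.

**Assumption A2.** The level set $\{x\in\Omega: f(x)\le f(0)\}$ is contained in $\{x:\|x\|<r\}$.

**Assumption A3.** At most $d$ eigenvalues of $\nabla^2f(0)$ are smaller than $\mu$.

Any function that is analytic near $x_0$ satisfies A1 after scaling. By A2, the problem is effectively unconstrained. The $d$ exceptional eigenvalues may be tiny, zero or negative, and the minimizers need not be isolated.

Fix $p\ge2$. An *evaluation* at $x\in\Omega$ returns exactly $f(x)$ and all its derivatives up to order $p$. We denote by $\mathcal N(\varepsilon)$ the least $N$ such that some deterministic algorithm finds, for every $f\in\mathcal F$ and with at most $N$ evaluations, a point $x\in\Omega$ with $\|\nabla f(x)\|\le\varepsilon$. Other computations are not counted.

The letters $c,C$ denote positive constants that depend only on $d,p,\mu,r$ and may change from line to line.

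Cauchy's estimate on a polydisc of radii $1/(2j)$ bounds the $j$th derivative of $f$, as a multilinear form, by $(2j)^j$ when $\|x\|\le1/2$. Thus, at such real or complex points,
$$\|\nabla f\|\le2,\qquad\|\nabla^2f\|\le16,\qquad\|\nabla^3f\|\le216. \tag{1}$$

In the rest of this section and in Sects. 3 and 4 we assume that
$$r\le\frac{\mu^2}{32000\,d},\qquad\text{and we set}\quad R:=\frac{\mu}{2000}. \tag{2}$$
After one evaluation and a rotation, $H:=\nabla^2f(0)$ is diagonal with nondecreasing entries. Write $x=(u,y)\in\mathbb R^d\times\mathbb R^{n-d}$, so that $H_{yy}\succeq\mu I$ and $H_{yu}=0$. If $d=n$, the variable $y$ is absent.

**Lemma 2.1.** *There is a holomorphic map $\psi$ on $\{u\in\mathbb C^d:\|u\|<R\}$, real at real points and with $\|\psi\|\le R$, such that $\varphi(u):=f(u,\psi(u))$ has the following properties for real $u$.*

*i) $f(u,y)\ge\varphi(u)$ for all real $y$ with $\|y\|\le3R$.*

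*ii) $\varphi(u)>\varphi(0)$ if $\|u\|\ge r$.*

*iii) If $y$ is real and $\|y-\psi(u)\|\le R2^{-a}$ with $a\ge0$, then one Newton step for $f(u,\cdot)$ reduces this error to at most $R2^{-2a-3}$.*

*Proof.* Let $g=\nabla f(0)$. By (1), a step of length $r$ along $-g$ changes $f$ by at most $-r\|g\|+8r^2$. Hence A2 gives $\|g\|\le8r$.

For complex $\|u\|,\|y\|\le R$ we have $\|\nabla^2f-H\|\le432R\le\mu/4$. The map $y\mapsto y-H_{yy}^{-1}\nabla_yf(u,y)$ therefore has Lipschitz constant at most $1/4$. Its values have norm at most $(8r+\mu R/2)/\mu\le R$. Its iterates from $y=0$ converge uniformly in $u$ to a fixed point $\psi(u)$, which is thus holomorphic and real for real $u$.

For real $\|u\|<R$ and $\|y\|\le3R$ we have $\nabla^2_{yy}f\succeq(\mu-864R)I\succeq(\mu/2)I$. This proves (i). If $\|u\|\ge r$, then A2 and (i) give $\varphi(u)>f(0)\ge\varphi(0)$. Finally, a Newton step turns an error $e\le R$ into at most $(2/\mu)\,108\,e^2\le e^2/(8R)$. □

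## 3 The algorithm

The algorithm confines an approximate local minimizer of $\varphi$ to a shrinking box. It cuts the box along thin slabs, on which $\varphi$ is recovered by interpolation. This becomes cheaper as the box shrinks.

Let $Q_0=[-r,r]^d$. A box $B\subset Q_0$ has *depths* $j_1,\dots,j_d\ge1$ if its $i$th side has length at most $4r2^{-j_i}$. An *$a$-model* on $B$ is a pair of real polynomial maps $(\tilde\varphi,\tilde\psi)$ such that
$$|\tilde\varphi-\varphi|\le2^{-a},\qquad\|\tilde\psi-\psi\|\le R2^{-a}\qquad\text{on }B.$$
The zero pair is a $0$-model. Lemma 3.1 explains how a model is refined.

The algorithm stores a box $Q$, a *coarse model* on $Q$, a point $z\in Q$ and an estimate $v$ of $\varphi(z)$. To *probe* a box $B\subset Q$ means the following. Starting from the coarse model, compute a $b$-model on $B$, with $b$ fixed below. Find a global minimizer $z'$ of its polynomial $\tilde\varphi$ on $B$. If $\tilde\varphi(z')<v$, replace $(z,v)$ by $(z',\tilde\varphi(z'))$.

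**Algorithm SLAB**

**Initialization.** Given $\varepsilon\in(0,1)$, set
$$\ell=\lceil\log_2(300/\varepsilon)\rceil,\qquad w=r2^{-\ell},\qquad b=\lceil3\log_2(1/w)\rceil,\qquad J=\lceil\sqrt b\,\rceil.$$
Set $Q=Q_0$ and $z=0$, and take the zero pair as the coarse model. By Newton steps in $y$, compute $v$ with $|v-\varphi(0)|\le2^{-b}$.

**For** $j=1,\dots,J$ **do**

1. If $j\in\{1,2,4,8,\dots\}$, refine the coarse model to a $j^2$-model on $Q$.

2. For $i=1,\dots,d$:

   2.1 Let $t$ be the midpoint of the $i$th side of $Q$. Probe the slab $\{u\in Q:|u_i-t|\le w\}$.

   2.2 Cut $Q$ by the hyperplane $u_i=t$, and keep a closed half that contains $z$.

**Termination.** Probe $Q$. Return $\hat x=(z,\tilde\psi(z))$, with $\tilde\psi$ taken from this last probe.

### 3.1 The Algorithm SLAB is well defined

We first show that the models can be computed with an amortized constant number of Newton steps per interpolation node, apart from a logarithmic term. Write $\log^+=\max\{\log,0\}$.

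**Lemma 3.1.** *Let $B$ have depths $j_1,\dots,j_d$, and let $0\le a<a'$. From an $a$-model on $B$, an $a'$-model can be computed with at most*
$$C\Big(\prod_{i=1}^d\Big(1+\frac{a'}{j_i}\Big)+\log^+\frac{a'}{a+1}\Big) \tag{3}$$
*evaluations.*

*Proof.* Suppose first that $a'\le2a+2$. Let $h=C_0(a'+1)$ and $k_i=\lceil h/j_i\rceil$, and consider the tensor grid of Chebyshev points of degrees $k_i$ in $B$.

At each node $u$, run Newton's method from $\tilde\psi(u)$. By Lemma 2.1(iii), a number of steps bounded in terms of $C_0$ gives $\psi(u)$ within $R2^{-h}$. One more evaluation gives $\varphi(u)$ within $2^{-h}$, by (1). Interpolate these values.

The Bernstein ellipse of parameter $2^{j_i}$ around the $i$th side lies in the disc $|u_i|\le3r$, and $3r\sqrt d<R$. So Theorem 7.1 applies in each variable to $\varphi$ and to every unit linear functional of $\psi/R$. If $I_i$ denotes interpolation in the $i$th variable, then
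$$\mathrm{Id}-I_1\cdots I_d=\sum_{i=1}^d I_1\cdots I_{i-1}(\mathrm{Id}-I_i).$$
Including the errors at the nodes, the total error is at most $(4d+1)(h+2)^d2^{-h}$. This is at most $2^{-a'}$ if $C_0$ is large in terms of $d$. The cost is at most $C\prod_i(1+a'/j_i)$.

In general, let $L\ge0$ be the least integer with $a'2^{-L}\le2a+2$. Compute models of accuracies $a'2^{-l}$ for $l=L,\dots,0$. Since
$$\prod_i(1+2^{-l}a'/j_i)\le1+2^{-l}\prod_i(1+a'/j_i),$$
the sum of the costs is bounded by (3). □

The next result shows that the output has the required accuracy.

**Proposition 3.2.** *The Algorithm SLAB returns a point such that*
$$\|\nabla f(\hat x)\|\le\varepsilon\qquad\text{and}\qquad\nabla^2f(\hat x)\succeq-\varepsilon I. \tag{4}$$

*Proof.* Let $Q^w$ be the set of points within distance $w$ of $Q$ in the maximum norm. We claim that the algorithm maintains
$$z\in Q,\qquad|v-\varphi(z)|\le2^{-b},\qquad\varphi\ge v-2^{-b}\ \text{ on }Q^w\setminus Q. \tag{5}$$
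Initially, this follows from Lemma 2.1(ii). A probe of $B$ does not increase $v$, preserves (5), and ensures that $\varphi\ge v-2^{-b}$ on $B$. If $Q'$ is the half kept in Step 2.2, every point of $(Q')^w\setminus Q'$ lies in $Q^w\setminus Q$ or in the slab just probed. This proves the claim.

After the last probe, $\varphi\ge v-2^{-b}\ge\varphi(z)-2w^3$ on all of $Q^w$. Let $x_*=(z,\psi(z))$. By Lemma 2.1(i),
$$f(x_*+we)\ge f(x_*)-2w^3\qquad\text{for every unit vector }e.$$
Taylor's formula and (1) give $\|\nabla f(x_*)\|\le10w$. Adding the inequalities for $e$ and $-e$ gives $\nabla^2f(x_*)\succeq-76wI$.

Since $\|\hat x-x_*\|\le w$, we obtain $\|\nabla f(\hat x)\|\le26w$ and $\nabla^2f(\hat x)\succeq-292wI$. As $w\le\varepsilon/300$, (4) follows. □

## 4 Upper bounds

It remains to add up the costs of the models.

**Theorem 4.1.** *Suppose that Assumptions A1, A2 and A3 and condition (2) hold. For $\varepsilon\le1/10$ and $\lambda=\log(1/\varepsilon)$, the Algorithm SLAB attains (4) with at most*
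$$C\sqrt\lambda\quad(d=1),\qquad C\lambda\log\lambda\quad(d=2),\qquad C\lambda^{d-1}\quad(d\ge3)$$
*evaluations, where $C$ does not depend on $n$ or $f$.*

*Proof.* Both $b$ and $\ell$ lie between $c\lambda$ and $C\lambda$. The initialization costs $O(\log b)$.

During round $j$, the box $Q$ has depth $j$ in every direction. By Lemma 3.1, Step 1 costs $O(j^d)$, since it starts from a $(j^2/4)$-model when $j>1$. The sum over the powers of two is $O(J^d)$.

In Step 2 the coarse model has accuracy at least $j^2/4$. A slab has depth $\ell$ in one direction and depth $j$ in the others. Its probe therefore costs at most
$$C\big((1+b/j)^{d-1}+\log^+(4b/j^2)\big).$$
The logarithmic terms add up to at most $C\sum_{j\le J}\log(2J/j)=O(J)$. The last probe costs $O((1+b/J)^d)$. The total is
$$O\Big(b^{d/2}+\sum_{j=1}^J(b/j)^{d-1}\Big),$$
which gives the three bounds. □

**Remark 4.2.** *With $d$ replaced by $n$, the result is global. Let $f$ be analytic on $\mathbb R^n$, with its initial level set in the interior of a known cube centered at $x_0$, and with a known bound on a known complex neighborhood of that cube. Take $\varphi=f$ and use ellipses of parameter $(1+c)^{j_i}$ in Lemma 3.1. The same proof then applies with function values only, and with constants that depend on $n$ and on these data.*

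## 5 Lower bounds

Condition (2) is not needed in this section.

Consider $N$ successive requests for evaluations at points $u_1,\dots,u_N$ of the open unit ball of $\mathbb R^d$. We call $(N,T)$ a *resisting pair* if there is a rule for answering them such that, whatever the requests, all answers agree with some entire function $\Phi$ that is real on $\mathbb R^d$ and satisfies
$$\begin{aligned}
&\|\nabla\Phi(u_i)\|\ge e^{-T} &&\text{for } i=1,\dots,N,\\
&\Phi(u)>\Phi(0) &&\text{for real } u \text{ with } r/2\le\|u\|<1,\\
&|\Phi(u)|\le e^{T} &&\text{for complex } u \text{ with } \|u\|<1.
\end{aligned}\tag{6}$$

**Lemma 5.1.** *If $(N,T)$ is resisting and $\varepsilon<r^2e^{-2T}/16$, then $\mathcal N(\varepsilon)\ge N$.*

*Proof.* Put
$$f(u,y)=\frac{r^2e^{-T}}{16}\Phi(u)+\frac12\sum_iy_i^2 .$$
Assumptions A1 and A3 are clear. If $\|x\|\ge r$, then either $\|u\|\ge r/2$ or $\|y\|^2/2\ge3r^2/8$. In both cases $f(x)>f(0)$, so A2 holds.

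An evaluation of $f$ is determined by one of $\Phi$. Run an algorithm that makes fewer than $N$ evaluations against the rule, and treat its output as one more request, repeated if necessary. The gradient of the resulting $f$ at the output has norm greater than $\varepsilon$. □

### 5.1 One degenerate direction

**Proposition 5.2.** *If $d=1$, then $(N,CN^2)$ is resisting for every $N\ge1$.*

*Proof.* Maintain an open interval $I$, initially $(0,r/2)$. If a request falls in $I$, replace $I$ by the longer of the two resulting pieces. Then answer with the data of $-u$ if the request lies to the left of $I$, and with those of $1+u$ if it lies to the right.

The final interval has midpoint $a$ and half-length $h\ge r2^{-N-2}$. Define $g(z)=-z$ for $\operatorname{Re}z<a$ and $g(z)=1+z$ for $\operatorname{Re}z>a$. All answers agree with $g$.

Apply Cauchy's formula on the boundaries of the rectangles $[-2,a-h/2]\times[-1,1]$ and $[a+h/2,2]\times[-1,1]$. For any points $t_0,\dots,t_j\in[-1,1]\setminus I$, with repetitions allowed, it bounds the divided difference by
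$$|g[t_0,\dots,t_j]|=\Big|\frac1{2\pi i}\oint\frac{g(z)\,dz}{\prod_l(z-t_l)}\Big|\le11\,(2/h)^{j+1}. \tag{7}$$

Let $z_1,\dots,z_M$ list each of $0,u_1,\dots,u_N$ exactly $2p$ times. Let $P$ be the Hermite interpolant of $g$ at these nodes, and set
$$\omega(u)=\prod_{l=1}^M(u-z_l),\qquad A=11(2/h)^{M+1},\qquad\Phi=P+A\omega.$$
Then $\Phi$ agrees with all answers, $|\Phi'(u_i)|=1$ and $\Phi(0)=0$. Since $\omega\ge0$ on $\mathbb R$, (7) gives
$$\Phi(u)-g(u)=\big(A-g[z_1,\dots,z_M,u]\big)\,\omega(u)\ge0\qquad\text{on }[-1,1]\setminus I.$$
Hence $\Phi(u)>0$ for $r/2\le|u|<1$. Newton's form of $P$ and (7) give $|\Phi|\le(M+1)2^MA\le e^{CN^2}$ on the unit disc. □

### 5.2 Modifying an analytic function without changing the answers

From now on $d\ge2$, and $q$ is a sufficiently large odd integer. We use the variable $X=qu/(2\pi)$, in which the unit ball becomes $\mathcal B=\{\|X\|<q/(2\pi)\}$.

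A *cell* is a closed unit cube centered at an integer point. A *trigonometric polynomial of degree $K$* is a real-valued combination of the functions $e^{2\pi i\,\xi^\top X/q}$ with $\xi\in\mathbb Z^d$ and $\|\xi\|_\infty\le K$. If it is bounded by $M$ on $\mathbb R^d$, so are its coefficients. Its modulus for complex $\|u\|<1$ is then at most
$$M(2K+1)^de^{K\sqrt d}. \tag{8}$$
We use the pointwise notation $|G|_1=|G|+\|\nabla G\|$, which satisfies $|GG'|_1\le|G|_1|G'|_1$. Let $\theta=\frac12(2/\pi)^d$.

**Lemma 5.3.** *Every finite set $E\subset\mathbb R^d$ determines a $q$-periodic family of* frozen *cells with the following properties.*

*i) The family grows with $E$ and includes every cell that meets $E$.*

*ii) There are at most $|E|/\theta^2$ frozen cells per period.*

*iii) For every integer $k\ge1$ there is a trigonometric polynomial $W_E$ of degree $pkq$ that vanishes on $E$ together with its derivatives up to order $p$, and such that*
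$$|W_E|_1\le Ck\ \text{ everywhere},\qquad|1-W_E|_1\le Ce^{-ck}\ \text{ on the unfrozen cells}.$$

*Proof.* Give the trigonometric polynomials of degree $(q-1)/2$ the $L^2$ inner product over one period. Evaluation at $X$ is represented by the Dirichlet kernel
$$\kappa_X(Y)=\prod_{i=1}^d\frac{\sin\pi(X_i-Y_i)}{q\sin(\pi(X_i-Y_i)/q)}.$$
Each $\kappa_X$ has norm one. The $\kappa_Y$, for the integer points $Y$ of one period, form an orthonormal basis.

Let $\Pi$ be the orthogonal projector onto the span of $\{\kappa_X:X\in E\}$, and define
$$S(X)=\|(\mathrm{Id}-\Pi)\kappa_X\|^2.$$
This is the sum of the squares of an orthonormal basis of $\ker\Pi$, so it has degree at most $q$. Moreover, $0\le S\le1$, $S=0$ on $E$, and $S$ decreases as $E$ grows. Call a cell frozen if $S<\theta^2$ at one of its points. Then (i) holds.

If $X$ lies in the cell centered at $Y$, then $\langle\kappa_X,\kappa_Y\rangle\ge(2/\pi)^d=2\theta$. Therefore
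$$\sqrt{S(X)}\ge\langle(\mathrm{Id}-\Pi)\kappa_X,\kappa_Y\rangle\ge2\theta-\|\Pi\kappa_Y\|.$$
The center $Y$ of a frozen cell thus satisfies $\|\Pi\kappa_Y\|>\theta$. Since $\sum_Y\|\Pi\kappa_Y\|^2=\operatorname{rank}\Pi\le|E|$, we obtain (ii).

Finally, take $W_E=1-(1-S^p)^k$. It is divisible by $S^p$, and the nonnegative function $S$ vanishes to second order on $E$. Bernstein's inequality gives $\|\nabla S\|\le C$, and hence $|W_E|_1\le Ck$. On an unfrozen cell, $|1-W_E|_1\le Ck(1-\theta^{2p})^{k-1}\le Ce^{-ck}$. □

### 5.3 A valley that escapes the frozen cells

Let $m=\lfloor rq/(8\pi d)\rfloor$. The *maze* consists of the cells centered in $\{0,\dots,m-1\}^{d-1}\times\{1,\dots,m\}$. It lies in the region $\|X\|<rq/(4\pi)$, that is, $\|u\|<r/2$.

A *path* is a sequence of distinct cells in which consecutive cells share a facet. Our paths arrive along the *tail*, formed by the cells centered at $(0,\dots,0,j)$ with $j\le0$, and then stay in the maze. The last cell is the *head*. Initially it is centered at $(0,\dots,0,1)$.

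**Lemma 5.4.** *Let $\emptyset=Z_0\subset Z_1\subset\cdots$ be sets of at most $m^{d-1}/(8d)$ maze cells, revealed one at a time. After $Z_i$ is revealed, the path can be extended, possibly trivially, through cells outside $Z_{i-1}$ so that its head lies outside $Z_i$. The path never moves in the direction $-e_d$. If $d=2$, it moves only in the directions $e_1$ and $e_2$.*

*Proof.* For $d=2$, keep the head in the leftmost column and the lowest row that contain no cell of $Z_i$. To update it, move right along the old row to the new column, and then up along that column.

Let $d\ge3$. A *layer* is the set of maze cells at a given height $X_d$. Call it *good* if it contains at most $m^{d-2}/(4d)$ cells of $Z_i$. At most $m/2$ layers are not good.

Choose two cells of a good layer independently and uniformly, and join them by changing one coordinate after another. This route contains a given cell with probability at most $(d-1)m^{-(d-2)}$. So it avoids $Z_i$ with probability at least $3/4$. Consequently, the layer minus $Z_i$ has a connected component with at least $\frac34m^{d-1}$ cells, which we call its *core*.

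We keep the head in the core of the lowest good layer, with no other cell of the path in that core. This holds initially. Let $\mathcal C$ and $\mathcal C'$ be the relevant cores before and after $Z_i$ is revealed.

If they lie in the same layer, they intersect, and so $\mathcal C'\subset\mathcal C$. Follow a shortest path in $\mathcal C$ from the head to $\mathcal C'$.

Otherwise $\mathcal C'$ is higher. Among the $m^{d-1}$ vertical columns, at most a quarter miss $\mathcal C$, at most a quarter miss $\mathcal C'$, and at most a fraction $1/(8d)$ meet $Z_i$. Walk along a simple path in $\mathcal C$ to one of the remaining columns, and climb it to $\mathcal C'$. □

We now attach smooth functions to a path. Let $\beta$ be the cutoff of Theorem 7.2. Join the centers of consecutive cells, and continue straight for a length $1/4$ beyond the center of the head. Round every corner, within distance $1/4$ of its vertex, by a copy of one fixed planar arc whose tangent angle is a rescaling of $\frac\pi2(1-\beta)$. Parametrize the resulting curve $\gamma$ by arclength $s$, with $s=X_d$ on the tail.

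For a small absolute constant $\delta\le1/100$, normal coordinates are valid on the tube of radius $5\delta$ around $\gamma$. A point $X$ of the tube has a foot point with parameter $s(X)$ and unit tangent $\tau$, at distance $\rho(X)$. We have
$$\nabla s=\alpha\tau\ \text{ with }\ \tfrac12\le\alpha\le2,\qquad\tau^\top\nabla\rho=0\ \text{ where }\rho>0. \tag{9}$$
If $s_*$ is the parameter of the center of the head, put
$$\beta_1=\beta(\rho/\delta),\qquad\beta_2=\beta(\rho/(2\delta)),\qquad\chi=\beta\big(1+8(s-s_*)\big).$$
The products $\chi\beta_1$ and $\chi\beta_2$, extended by zero, are smooth and supported in the cells of the path. Outside the head, $\chi=1$ on the tube. Up to translations and additive constants in $s$, only finitely many local patterns occur. By Theorem 7.2, they satisfy uniform Gevrey bounds of order two.

The *profile* of the path is
$$V=\begin{cases}2\chi\beta_1,&d=2,\\[2pt] X_d+\chi\big(s\beta_2-(A+8s)\beta_1\big)\ \text{ with } A=q^{d+1},&d\ge3.\end{cases} \tag{10}$$
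Extending the path changes $V$ only in the old head and in the new cells.

**The answering rule.** Let $N=\lfloor\theta^2m^{d-1}/(8d)\rfloor$, so that $cq^{d-1}\le N\le q^{d-1}$. When the $i$th point $X^i\in\mathcal B$ is requested, let $E_i=\{X^1,\dots,X^i\}$, with $E_0=\emptyset$. Let $Z_i$ be the set of maze cells frozen by $E_i$. By Lemma 5.3, we may extend the path as in Lemma 5.4. Let $V_i$ be its profile. The new head is unfrozen, so it does not contain $X^i$.

Define
$$G_0=V_0\prod_{l=1}^d\beta(2\pi|X_l|/q),\qquad G_i=V_i-V_{i-1}\quad(i\ge1),$$
and extend these functions $q$-periodically. Then $V_i=G_0+\dots+G_i$ on $\mathcal B$.

Let $\tilde G_i$ be trigonometric approximations of $G_i$ of degree $K$. They are specified below, together with the parameter $k$ of Lemma 5.3. Put
$$\tilde V_i=\tilde G_0+\sum_{j=1}^iW_{E_{j-1}}\tilde G_j. \tag{11}$$
All later terms vanish at $X^i$ with their derivatives up to order $p$. So $\tilde V_N$ and $\tilde V_i$ have exactly the same data at $X^i$.

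For $j\ge1$, the function $G_j$ is supported in cells that $E_{j-1}$ does not freeze. Writing $W\tilde G-G=W(\tilde G-G)+(W-1)G$, we obtain, pointwise on $\mathcal B$,
$$|\tilde V_i-V_i|_1\le Ck\sum_{j=0}^i|\tilde G_j-G_j|_1+Ce^{-ck}\sum_{j=0}^i|G_j|_1. \tag{12}$$

### 5.4 Two degenerate directions

For $d=2$, an exponential weight makes a constant accuracy in (12) sufficient.

**Proposition 5.5.** *If $d=2$, then $(N,Cq)$ is resisting.*

*Proof.* Let $\mathbf 1=(1,1)^\top$. We first show that there is an absolute constant $\eta\in(0,1/2]$ such that every profile satisfies
$$\|(1-V)\mathbf 1-\nabla V\|\ge\eta\qquad\text{outside the head}. \tag{13}$$
This is clear off the tube. In the tube, (9) shows that the component along $\tau$ is $(1-V)(\tau_1+\tau_2)$. The path moves only right and up, so $\tau_1+\tau_2\ge1$. This settles the case $|1-V|\ge\eta$. Where $|1-V|\le1/2$, we have $\beta_1\in[1/4,3/4]$, and hence $\|\nabla V\|\ge c_0$ for an absolute $c_0>0$. Thus $\eta=\min\{1/2,c_0/3\}$ works.

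Let $\tilde G_j$ be the convolution of $G_j$ with the tensor Fejér kernel $\mathcal K$ of degree $K$. A cell is modified only when it joins the path and when it ceases to be the head. Each point therefore lies in the supports of boundedly many $G_j$. These functions have uniformly bounded $C^2$ norms, so
$$\sum_j|G_j|_1\le C,\qquad\sum_j|\tilde G_j-G_j|_1\le C\int\mathcal K(Y)\min\{\|Y\|,1\}\,dY\le C\sqrt{q/K}.$$
Here the integral is over the period centered at the origin. The last inequality holds because $\mathcal K$ is a probability density with mass at most $Cq/(Kt)$ outside the ball of radius $t$.

Choose first a large constant $k$, and then $K$ equal to a large constant multiple of $q$. By (12), $|\tilde V_i-V_i|_1\le\eta/4$ on $\mathcal B$ for all $i$.

Answer the $i$th request with the data of
$$\Phi_i=e^{X_1+X_2}(1-\tilde V_i).$$
All answers agree with $\Phi:=\Phi_N$. By (13), $\|\nabla\Phi(X^i)\|\ge e^{-q}\eta/2$.

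Since $V_N(0)=2$, we have $\Phi(0)<-1/2$. Let $X\in\mathcal B$ with $\|X\|\ge rq/(4\pi)$. If $X$ is off the tube, then $\Phi(X)>0$. Otherwise $X$ lies in the tail, and $|\Phi(X)|\le2e^{-cq}<1/2$. In both cases $\Phi(X)>\Phi(0)$.

Finally, $\tilde V_N$ has degree at most $Cq$ and is bounded by $C$ on $\mathbb R^2$. By (8), $|\Phi|\le e^{Cq}$ for complex $\|u\|<1$. Returning to the variable $u$ only increases the gradients, so (6) holds. □

### 5.5 Three or more degenerate directions

The valley is now too long for an exponential weight. Its depth grows linearly, and the term $s\beta_2$ in (10) removes the stationary points that would otherwise form on its rim.

**Lemma 5.6.** *For $d\ge3$ and $q$ large, every profile satisfies, on $\mathcal B$:*

*i) $\|\nabla V\|\ge q^{-2d-2}/4$ outside the head;*

*ii) $V(X)\ge V(0)+1$ if $\|X\|\ge rq/(4\pi)$.*

*Proof.* Off the tube, $\nabla V=e_d$. In the tube we have $|s|\le q^d$ and, outside the head,
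$$\tau^\top\nabla V=\tau_d+\alpha(\beta_2-8\beta_1).$$
Here $0\le\tau_d\le1$, because the path never descends. Note also that $\beta_2=1$ near any point where $\beta_1>0$. There are four cases.

- If $\beta_1\ge1/2$, then $\tau^\top\nabla V\le1-3/2=-1/2$.
- If $1/16\le\beta_1\le1/2$, then $\|\nabla\beta_1\|\ge c$. Hence $|\nabla\rho^\top\nabla V|\ge c(A-8q^d)-1\ge1$.
- If $\beta_1\le1/16$ and $\beta_2\ge q^{-2d-2}$, then $8\beta_1\le\beta_2/2$. Hence $\tau^\top\nabla V\ge q^{-2d-2}/4$.
- If $\beta_2<q^{-2d-2}$, then $\beta_1$ vanishes nearby. As $\beta\ge0$ and $\beta''$ is bounded, we have $(\beta')^2\le C\beta$. Hence $\|\nabla V-e_d\|\le2\beta_2+Cq^d\sqrt{\beta_2}\le1/2$.

This proves (i).

For (ii), note that $V(0)=-A$. Off the tube, $V=X_d\ge-q$. A point of the tube with $\|X\|\ge rq/(4\pi)$ lies in the tail, where $-q\le s=X_d\le-cq$ and
$$V=s(1+\beta_2-8\beta_1)-A\beta_1.$$
This is at least $-A+2|s|$ if $\beta_1\ge1/2$, and at least $-A/2-2q$ otherwise. □

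**Proposition 5.7.** *If $d\ge3$, then $(N,Cq\log^2q)$ is resisting.*

*Proof.* By the uniform Gevrey bounds, the partial derivatives of order $l$ of each $G_j$ are bounded by $q^{d+1}C^{l+1}(l!)^2$. For $\xi\ne0$, integrating by parts $l$ times bounds the Fourier coefficient of index $\xi$ by
$$Cq^{d+1}\big(Cql^2/\|\xi\|_\infty\big)^l.$$
Taking $l=\lfloor c\sqrt{\|\xi\|_\infty/q}\rfloor$ with $c$ small gives the bound $Cq^{d+1}\exp(-c\sqrt{\|\xi\|_\infty/q})$. The partial Fourier sum $\tilde G_j$ of degree $K$ therefore satisfies
$$|\tilde G_j-G_j|_1\le Cq^{2d+1}e^{-c\sqrt{K/q}}.$$
Take $k=\lceil C_1\log q\rceil$ and $K=\lceil C_1q\log^2q\rceil$, with $C_1$ large. Since $N\le q^{d-1}$ and $|G_j|_1\le Cq^{d+1}$, inequality (12) yields
$$|\tilde V_i-V_i|_1\le q^{-2d-3}\qquad\text{on }\mathcal B,\text{ for all }i.$$

Answer the $i$th request with the data of $\tilde V_i$. All answers agree with $\Phi:=\tilde V_N$. By Lemma 5.6, $\|\nabla\Phi(X^i)\|\ge q^{-2d-2}/8$, and the second condition in (6) holds. The function $\Phi$ has degree at most $K+pkq\le Cq\log^2q$, and it is bounded by $q^C$ on $\mathbb R^d$. So (8) gives the third condition. □

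The three propositions combine into the lower bounds.

**Theorem 5.8.** *Let $1\le d\le n$, $p\ge2$, $\mu\in(0,1]$ and $r\in(0,1)$. There are $c,\varepsilon_0>0$, independent of $n$, such that for $\varepsilon\le\varepsilon_0$ and $\lambda=\log(1/\varepsilon)$, the deterministic complexity of the class defined by A1–A3 satisfies*
$$\mathcal N(\varepsilon)\ge\begin{cases}c\sqrt\lambda,&d=1,\\ c\lambda,&d=2,\\ c\,(\lambda/\log^2\lambda)^{d-1},&d\ge3.\end{cases}$$

*Proof.* In Proposition 5.2 take the largest $N$, and in Propositions 5.5 and 5.7 the largest odd $q$, for which $2T+\log(16/r^2)<\lambda$. This gives $N\ge c\sqrt\lambda$, $q\ge c\lambda$ and $q\ge c\lambda/\log^2\lambda$, respectively. In the last two cases $N\ge cq^{d-1}$. Apply Lemma 5.1. □

Together with Theorem 4.1, this identifies the exponent.

**Corollary 5.9.** *If (2) also holds, then*
$$\lim_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log\log(1/\varepsilon)}=\max\Big\{\frac12,\,d-1\Big\}.$$
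*Moreover, $\mathcal N(\varepsilon)=o(\log(1/\varepsilon))$ if and only if $d=1$, and $\mathcal N(\varepsilon)/\log(1/\varepsilon)\to\infty$ if $d\ge3$.*

## 6 Final remarks

Under A1–A3 and (2), the exponent of the worst-case evaluation cost depends only on the number of degenerate directions. With one such direction, $N$ evaluations can guarantee a gradient norm $\exp(-cN^2)$ for large $N$, and this order is optimal. With two or more, no deterministic method converges superlinearly uniformly over the class. This applies to every choice of proximal parameters, inexact solves or nonmonotone acceptance rules. The hard function depends on $\varepsilon$, so the lower bounds are compatible with asymptotically superlinear convergence on each fixed function.

Three matters are left open. First, for $d\ge2$ the bounds differ by powers of $\log\log(1/\varepsilon)$, so they do not decide whether a uniform linear rate exists for $d=2$. Second, the lower bounds do not cover randomized methods. Third, the Algorithm SLAB minimizes polynomials in $d$ variables globally, and we make no claim about its running time or its behavior in floating-point arithmetic.

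## 7 Appendix

The following standard results were used above. The Bernstein ellipse of parameter $\varrho>1$ is the open region with foci $\pm1$ whose semiaxes add up to $\varrho$. It is carried to other intervals by an affine map.

**Theorem 7.1.** *Let $I_k$ denote polynomial interpolation at the points $\cos(\pi i/k)$, $i=0,\dots,k$, with $k\ge1$. Its operator norm on $C[-1,1]$ is at most $1+\frac2\pi\log(k+1)\le k+1$. If $g$ is holomorphic and $|g|\le1$ on the Bernstein ellipse of parameter $\varrho$, then $|g-I_kg|\le4\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.*

*Proof.* See Theorems 8.2 and 15.2 of [16]. □

A smooth map is *Gevrey of order two* if, on each compact set, its partial derivatives of order $l$ are bounded by $M^{l+1}(l!)^2$ for some $M$ and all $l$.

**Theorem 7.2.** *Gevrey maps of order two are closed under products, composition, primitives and inversion of diffeomorphisms. The class contains a function $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[2,\infty)$, $\beta'<0$ on $(1,2)$ and $\beta(3-t)=1-\beta(t)$.*

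*Proof.* See [14, Chapter 1], and [9] for inversion. One may take $-\beta'$ proportional to $\exp\big(-\frac1{t-1}-\frac1{2-t}\big)$ on $(1,2)$. □
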